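# Does One Group Invariance Suffice for Every Identifiable Causal Structure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Group invariant learning removes spurious correlations by forming groups from spurious features and balancing the label across them. Its guarantees require invariant and spurious features to be independent given the label, and it has been open which other causal structures allow success. We settle this for all acyclic structures, with any number of annotated and unannotated spurious features, hidden confounders and selection, under an unknown injective mixing. We give two graphical criteria that together are necessary and sufficient for any method to recover the invariant predictor. If either fails, recovery is impossible for an open dense set of smooth models. If both hold, one group invariance recovers the predictor without being given the graph: it equalizes peak confidence across groups instead of label proportions. We also determine the price of not knowing the graph. Debiasing from $n$ samples has error $O(n^{-1/2})$ when the graph is known, and minimax error of order $1/\log n$ when it is not.

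## 1 Introduction

A classifier trained by empirical risk minimization (ERM) uses every feature that predicts the label, including backgrounds and scanner marks. Invariant learning [2] counters this with data from several environments. When no environments are given, *group invariant learning* (group-IL) [1, 3] builds groups from knowledge of the spurious features. Chen et al. [1] found necessary conditions for it to work. They also proposed SCILL, which balances the label within strata of a reference model that sees only spurious features. SCILL is provably correct when invariant and spurious features are independent given the label.

This independence is easily broken. A hospital, for instance, influences both which patients are scanned and which devices appear in the scan. Chen et al. name their causal assumptions as the main limitation of their theory, and ask for structures where the independence fails but group-IL still works. Other work has treated particular graphs, with different remedies for different graphs [4–9], and has argued that the graph must be known [7, 8]. Two questions remain. On which structures can the invariant predictor be recovered at all? And does a learner have to know which of them it faces?

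We answer both. Recovery is possible exactly when the spurious features can be generated one at a time, each looking at the label or at the invariant features but never at both. The correct weights on such a structure may involve arbitrarily many reference models. Even so, one group invariance finds them on all these structures.

Our contributions are as follows.

- We give two graphical criteria that characterize identifiability of the invariant predictor (Theorem 4.3). When they fail, the failure is generic (Theorem 4.4).
- We derive the correct form of label balancing for every identifiable structure (Theorem 5.1), and show that these forms make up an infinite hierarchy (Proposition 5.2).
- We propose a group-IL method that uses no graph and succeeds on every nontrivial structure on which any method succeeds (Theorem 5.4, Corollary 5.5).
- We prove matching upper and lower bounds on the statistical cost of not knowing the graph (Theorem 6.1).

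## 2 Related works

**Learning with annotated spurious features.** Reweighting is justified under conditional independence in [1, 4]; see also [5]. The same assumption makes the ERM logit additive, which underlies post-hoc corrections [10, 11]. Veitch et al. [6] derive necessary independence constraints for a causal and an anti-causal graph. Wang and Veitch [9] show that label reweighting helps on some structures and harms on others. Schrouff et al. [8] give sufficient conditions for balancing, together with failure cases. Kaur et al. [7] handle several attributes with graph-dependent constraints, and prove that no single conditional independence constraint is valid on all their graphs. None of these works characterizes identifiability. Our constraint is not a conditional independence, so it does not contradict [7].

**Collapsibility.** The alternating independences in our turn orders are known in statistics. Extending Whittemore [12], Didelez et al. [13, Corollary 3] show that they suffice for an odds ratio to be collapsible, and Bareinboim and Pearl [14] use them against selection bias. There the exposure is observed. Here the invariant features are never observed, and we prove that the condition is necessary as well as sufficient for recovering a predictor. Our weights have the sequential form used for marginal structural models [15].

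**Identification techniques.** We borrow parity constructions from Shpitser and Pearl [16], a polynomial genericity argument from Meek [17], and measure-preserving maps from nonlinear ICA [18]. Identification from extreme values appears in econometrics [19], mixture proportion estimation [20] and representation learning with invariant supports [21].

## 3 Formalization of the problem

**Structures.** A *causal structure* is an acyclic directed mixed graph $\mathsf G$. Its nodes are:

- the label $Y$;
- a nonempty set $S$ of invariant features;
- a set $B$ of annotated spurious features;
- a set $U$ of unannotated spurious features;
- a set $T$ of selection nodes, which have no children.

The edges are otherwise arbitrary. In [1], $X_{inv}=S$, $X_{sp}=B$, and $U$ is empty.

**Models.** In a *model* of $\mathsf G$, the label takes finitely many values, selection nodes take values $\pm1$, and features take values in standard Borel spaces of any dimension. Each bidirected edge stands for its own hidden common parent. Each node is drawn from a mechanism given its parents. The training distribution $\mathbb P$ is the law of $(Y,S,B,U)$ given that all selection nodes equal $+1$.

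We assume *overlap*: with respect to a product of probability measures, one for each node, $\mathbb P$ has a density that is bounded and bounded away from zero. The input is $X=r(S,B,U)$ for an unknown measurable injection $r$.

**Target.** The learner observes $(X,B,Y)$, and the values of $B$ define the groups. Since $r$ is injective, $B$ is a function of $X$. As in [1], the target is the invariant predictor
$$f^*(y\mid X)=\mathbb P(Y=y\mid S).$$
It is *identifiable* on $\mathsf G$ if any two models of $\mathsf G$ with the same law of $(X,B,Y)$ have the same $f^*$ almost surely. If it is not, no method recovers it on all models, even with unlimited data and knowledge of $\mathsf G$.

**Graph terminology.** A *district* is a connected component under bidirected edges. Its *scope* is the district together with its parents. A walk may repeat nodes. An interior visit is a *collider* if both adjacent edges have arrowheads there, and a walk is *open* if all its colliders are selection nodes.

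We assume throughout that some open walk joins $Y$ to $S$. Otherwise $Y\perp S$ in every model and $f^*$ is constant.

## 4 Two structural criteria

### 4.1 No-mixing criterion

The mechanisms of a district can couple all the variables in its scope. If they couple the label with both kinds of features, or with a spurious feature that nobody annotates, the result can imitate an invariant relation.

**Criterion 4.1 (No Mixing).** Every scope that contains $Y$ is a subset of $\{Y\}\cup S\cup T$ or of $\{Y\}\cup B\cup T$.

### 4.2 No-relay criterion

The target can also be lost when part of the information that $S$ carries about $Y$ travels through a spurious feature. Call an open walk from $Y$ to $S$ a *relay* if all its interior nodes lie in $B\cup U\cup T$ and at least one lies in $B\cup U$.

**Criterion 4.2 (No Relay).** $\mathsf G$ contains no relay.

Both criteria can be checked in polynomial time by graph search.

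### 4.3 The criteria are necessary and sufficient

Order the spurious features as $N_1,\dots,N_k$. Write $B_{<j}$ and $U_{<j}$ for the annotated and unannotated features among $N_{<j}=(N_1,\dots,N_{j-1})$, and define $B_{\le j}$ likewise. The ordering and a set $\mathcal L\subset\{j:N_j\in B\}$ form a *turn order* if, in every model of $\mathsf G$,
$$N_j\perp Y\mid S,N_{<j}\qquad\text{for } j\notin\mathcal L,\tag{C}$$
$$N_j\perp (S,U_{<j})\mid Y,B_{<j}\qquad\text{for } j\in\mathcal L.\tag{L}$$
We call these *content turns* and *label turns*. The spurious features then behave like the transcript of a conversation between a party who knows $S$ and a party who knows $Y$. The assumption of [1] is the case in which only the second party speaks.

**Theorem 4.3.** The following are equivalent.

(a) The invariant predictor is identifiable on $\mathsf G$.

(b) $\mathsf G$ satisfies Criteria 4.1 and 4.2.

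(c) $\mathsf G$ has a turn order.

If they fail, then for every $\varepsilon>0$ there are two finite models with a binary label and the same law of $(X,B,Y)$ such that $f^*\equiv1/2$ in one, while $f^*$ has accuracy at least $1-\varepsilon$ in the other.

Worst-case examples could be exceptional, but here they are typical. Call a model *smooth* if $Y$ is binary, all features and hidden parents take values in $[-1,1]^d$, and all mechanisms have positive $C^\infty$ densities. We give the mechanisms the $C^\infty$ topology.

**Theorem 4.4.** Suppose a criterion fails and $d$ is large enough, depending only on $\mathsf G$. For an open dense set of smooth mechanisms there is a diffeomorphism $\varphi$ of the feature space with the following property. For every $r$, the mixings $r$ and $r\circ\varphi$ give the same law of $(X,B,Y)$ but different invariant predictors.

The two models in Theorem 4.4 share all their mechanisms. So even exact knowledge of the latent distribution does not restore identifiability.

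### 4.4 Analysis of existing structures

The table applies the criteria to familiar structures. The weights come from Theorem 5.1.

| Structure | Identifiable | Weights |
|---|---|---|
| Anti-causal: $S\to Y\to B$ or $S\leftarrow Y\to B$ | yes | $\mathbb P(y)/\mathbb P(y\mid B)$ |
| Confounded: $B\leftrightarrow S\to Y$ | yes | $1$ |
| Hybrid: $S\to Y\to B$ and $S\leftrightarrow B$ | no (mixing) | none |
| Hybrid with annotated confounder: $B_1\to S\to Y\to B_2\leftarrow B_1$ | yes | $\mathbb P(y\mid B_1)/\mathbb P(y\mid B_1,B_2)$ |
| Confounded label: $S\to Y\leftrightarrow B$ | no (mixing) | none |
| Unannotated shortcut: $S\to Y\to U$ | no (mixing) | none |
| Mediated: $S\to B\to Y$ | no (relay) | none |

Chen et al. set the hybrid structure aside as indeterminate. Rows three and four resolve it. No method works in general while the confounder is hidden. If the confounder is an annotated feature, the label should be balanced within its levels and left unbalanced across them.

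## 5 MOBIL: a new method

For positive weights $w(B,Y)$, the minimizer of the weighted cross-entropy over all predictors is
$$f_w(y\mid X)\propto w(B,y)\,\mathbb P(y\mid X).$$
On the reweighted data, $f_w$ is the Bayes predictor, so it satisfies the environment invariance constraint of [1] on any groups defined by $B$. A penalty for violating that constraint therefore leaves the minimizer unchanged. What matters is the choice of weights.

### 5.1 Weights from a known structure

Given an ordering and a set $\mathcal L$, define
$$w(B,y)=\prod_{j\in\mathcal L}\frac{\mathbb P(y\mid B_{<j})}{\mathbb P(y\mid B_{\le j})}.\tag{1}$$
Each factor is a ratio of two reference models that see only annotated spurious features.

**Theorem 5.1.** For a turn order, $f_w=f^*$. Other weights $w'$ give $f_{w'}=f^*$ if and only if $w'/w$ does not depend on $y$. For an arbitrary ordering and an arbitrary $\mathcal L\subset\{j:N_j\in B\}$,
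$$\mathbb E\big[w\cdot \mathrm{KL}(f_w(\cdot\mid X)\,\|\,f^*(\cdot\mid X))\big]\le\|w\|_\infty\,\Delta,$$
where
$$\Delta=\sum_{j\notin\mathcal L}I(N_j;Y\mid S,N_{<j})+\sum_{j\in\mathcal L}I(N_j;S,U_{<j}\mid Y,B_{<j}).$$

ERM treats every annotated feature as a content turn. SCILL with an ideal reference model treats every one as a label turn, since (1) then telescopes to $\mathbb P(y)/\mathbb P(y\mid B)$. Between these extremes lies an infinite hierarchy.

For even $k$, let $\mathsf G_k$ have the edge $S\to Y$ and annotated features $B_1,\dots,B_k$. The parents of $B_j$ are $B_{<j}$ and either $S$ (odd $j$) or $Y$ (even $j$).

**Proposition 5.2.** There is exactly one choice of exponents $(\gamma_C)_{C\subset\{1,\dots,k\}}$ for which the weights $\prod_C\mathbb P(y\mid B_C)^{\gamma_C}$ recover $f^*$ in all models of $\mathsf G_k$. It has $\gamma_{\{1,\dots,j\}}=(-1)^{j+1}$ for $1\le j\le k$, and all other exponents are zero.

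Thus no bounded number of reference models suffices for weights of this form.

### 5.2 Weights without the structure

We now find the weights from an invariance across groups alone. Fix a base class $0$. For each class $y\ne0$, write
$$h_y=\log\frac{\mathbb P(y\mid X)}{\mathbb P(0\mid X)},\qquad h^*_y=\log\frac{f^*(y\mid X)}{f^*(0\mid X)}$$
for the ERM logit and the invariant logit. Let $\|\cdot\|_{\lambda,b}$ be the $L^\lambda$ norm under $\mathbb P(\cdot\mid B=b,Y=0)$, for $\lambda\in[1,\infty]$.

**Criterion 5.3 (Moment Balance).** A predictor with logits $g_y$ is *$\lambda$-balanced* if, for every $y$, the norm $\|e^{g_y}\|_{\lambda,b}$ is the same in all groups $b$.

Moment-Balanced Invariant Learning (MOBIL) picks the weights that make $f_w$ $\lambda$-balanced. It sets
$$m_\lambda(b,y)=\|e^{h_y}\|_{\lambda,b},\qquad w_\lambda(b,y)=\frac{e^{c_y}}{m_\lambda(b,y)},\qquad w_\lambda(b,0)=1.$$
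The resulting logits are $h^\lambda_y=h_y-\log m_\lambda(B,y)+c_y$. With $\sigma$ the logistic function, the intercept $c_y$ is the unique solution of
$$\mathbb E[\sigma(h^\lambda_y)\mid Y\in\{0,y\}]=\mathbb P(Y=y\mid Y\in\{0,y\}).\tag{2}$$

At $\lambda=1$ we have $m_1(b,y)=\mathbb P(y\mid b)/\mathbb P(0\mid b)$, so MOBIL is label balancing up to intercepts. At $\lambda=\infty$ it equalizes the largest odds that the predictor assigns in each group.

Let $\Lambda$ be the least constant such that
$$\mathbb P(S\in\cdot\mid B=b,Y=0)\le\Lambda\,\mathbb P(S\in\cdot\mid B=b',Y=0)$$
for almost all $b,b'$. Overlap makes $\Lambda$ finite, and conditional independence gives $\Lambda=1$.

**Theorem 5.4.** In every model of a structure that satisfies both criteria, and for every $y$,
$$\|h^\lambda_y-h^*_y\|_\infty\le\frac{\log\Lambda}{\lambda}.$$
In particular, MOBIL with $\lambda=\infty$ returns $f^*$.

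MOBIL depends only on the law of $(X,B,Y)$. Together with Theorem 4.3, this gives our main conclusion.

**Corollary 5.5.** Some method recovers $f^*$ in all models of $\mathsf G$ if and only if MOBIL with $\lambda=\infty$ does. This holds even if the other method is given $\mathsf G$.

## 6 The price of not knowing the structure

High moments are harder to estimate than label proportions. We show that this difficulty belongs to the problem and not to MOBIL.

Let $Y\in\{0,1\}$ and drop the index $y$. Fix $M>0$, $\Lambda_0>1$ and $0<\pi<1/4$. Let $\mathcal M$ be the class of models such that:

- the structure satisfies both criteria;
- $B$ has finitely many values, and each pair $(b,y)$ has probability at least $\pi$;
- $|h^*|\le M$ and $\Lambda\le\Lambda_0$.

The learner receives $n$ samples of $(X,B,Y)$ and a test pair $(X,B)$. To isolate the cost of debiasing, it also receives the exact ERM logit $h$ at these inputs.

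**Theorem 6.1.**

(a) Given the structure, the empirical version of (1) satisfies $\|\hat h-h^*\|_\infty=O_P(n^{-1/2})$, uniformly over $\mathcal M$.

(b) Without the structure, empirical MOBIL with $\lambda=\log n/(8M)$ satisfies, uniformly over $\mathcal M$,
$$\|\hat h-h^*\|_\infty\le\frac{8M\log\Lambda_0}{\log n}+O_P(n^{-1/4}).$$

(c) For every estimator that is not given the structure and every large $n$, there is a model in $\mathcal M$ in which, with probability at least $1/2-o(1)$,
$$|\hat h(X)-h^*(X)|\ge\frac{M\log\Lambda_0}{17\log n}.$$
The structure of this model is either $S\leftarrow Y\to B$ or $B\leftrightarrow S\to Y$.

(d) One estimator, not given the structure, has error $O_P(n^{-1/2})$ in each fixed model of $\mathcal M$.

So a small uniform error $\varepsilon$ takes $O(\varepsilon^{-2})$ samples with the graph and $\Lambda_0^{\Theta(M/\varepsilon)}$ samples without it. Part (d) is consistent with (c) because the hard models change with $n$.

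## 7 Discussions

We assume that the annotated features are observed one by one and are visible in the input. This is more than the single black-box reference model used in [1]. Side information that cannot be read from the input is outside our classification.

The negative results concern unrestricted mechanisms and mixings. Parametric assumptions, or data from several environments, may restore identifiability. The criteria are assumptions about the graph, and we do not provide a test for them. Theorem 6.1 leaves out the cost of fitting ERM itself, and we have run no experiments.

## 8 Conclusion

The invariant predictor can be recovered from spurious-feature annotations exactly on the structures with no mixing and no relay. Conditional independence is one end of an infinite hierarchy of such structures. A single group invariance covers the whole hierarchy, and knowing the graph improves only the statistical rate.

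## A Proofs

**Notations.** $\mathrm{An}(I)$ is the set $I$ together with its ancestors. For $W=\mathrm{An}(W)$, let $\mathsf G^a_W$ be the undirected graph on $W$ that joins two nodes when they lie in a common scope of the induced subgraph $\mathsf G_W$. This is the augmented graph of [22].

We use the following standard fact [22]. For disjoint $I,J,Z$ and $W=\mathrm{An}(I\cup J\cup Z)$, the set $Z$ separates $I$ from $J$ in $\mathsf G^a_W$ if and only if it m-separates them in $\mathsf G$. In that case $I\perp J\mid Z$ in every model. We always include $T$ in $Z$, so the independence holds under $\mathbb P$.

A path that is m-connecting given $T$ yields an open walk: at each collider outside $T$, follow a directed path down to $T$ and return. An open walk from $Y$ to $S$ can be *trimmed* to a subwalk from $Y$ to $S$ whose interior avoids both.

### A.1 Lemmas

Let $W_0=\mathrm{An}(\{Y\}\cup S\cup T)$. Call a spurious node *early* if it lies in $W_0$, and *late* otherwise.

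**Lemma A.1.** Under both criteria, $\mathsf G^a_{W_0}$ has no path from $Y$ to $S$ whose interior is nonempty and consists of spurious nodes.

*Proof.* Call a district *direct* if its scope contains $Y$ and a node of $S$. By Criterion 4.1, such a scope has no spurious node. Form $\mathsf G'$ by deleting every edge with an arrowhead in a direct district. The other districts keep their scopes, and the nodes of direct districts become parentless singleton districts. So no scope of $\mathsf G'$ contains both $Y$ and a node of $S$.

No deleted edge touches a spurious node. Each early node has a directed path to $\{Y\}\cup S\cup T$ on which all nodes but the last are spurious. This path survives, so $W_0$ is unchanged.

Suppose a path as in the statement exists. Each of its edges has a spurious endpoint, so it comes from part of a district that is not direct. The path therefore also lies in the augmented graph of $\mathsf G'_{W_0}$. It avoids $T$, so $\mathsf G'$ has an open walk from $Y$ to $S$, which we trim.

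If the interior of this walk had only selection nodes, they would all be colliders, and both endpoints would lie in one scope of $\mathsf G'$. The same holds if the interior is empty. This is impossible, so the walk is a relay, contradicting Criterion 4.2. ∎

The negative results use models built from scalar *coordinates*. Each coordinate is attached to a node or a hidden parent, whose value is the tuple of its coordinates. A coordinate has *inputs*, which are coordinates attached to parents of its node.

The base law is uniform on $\{-1,1\}$ in the *sign case* and uniform on $[-1,1]$ in the *smooth case*. Let $\tau$ be its second moment. The label is always a single sign, and the coordinates of selection nodes are always signs.

A coordinate without inputs has the base law. A coordinate $z$ with inputs has conditional density
$$1+\theta_z\,z\prod(\text{inputs of }z),\qquad 0<\theta_z<1.$$
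A selection node equals $+1$ when all its coordinates do. Unused nodes receive coordinates without inputs. The training density is then proportional to the product of these factors, with selection coordinates set to $+1$ and hidden coordinates integrated out. Overlap holds.

**Lemma A.2.**

(i) *Chain.* Take an open walk that starts at $Y$, never returns to $Y$, and ends at a feature. There is a model with one coordinate for each of its successive non-selection visits, $z_0=Y,z_1,\dots,z_m$, and training density
$$\prod_{i=1}^m(1+\rho_i z_{i-1}z_i).$$

(ii) *Parity.* Take a district $D$ whose scope contains $Y$ and a feature. There is a model with one coordinate for each feature in the scope and training density $1+\rho\,y\chi$, where $\chi$ is the product of these coordinates.

The constants $\rho_i,\rho$ lie in $(0,1)$, and in the sign case they can be prescribed arbitrarily. In both constructions $Y$ occurs in exactly one factor.

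*Proof.* (i) Give each visit its own coordinate, and give each traversal of a bidirected edge its own hidden coordinate. The inputs of a coordinate are its neighbours along the walk that point to it. Since the walk is open, a non-selection coordinate has at most one input. A selection coordinate has two, neither of which is a selection coordinate.

Hence there is exactly one factor $1+\theta zz'$ for each consecutive pair of non-selection coordinates. Integrating out a hidden coordinate replaces two adjacent factors, with constants $\theta$ and $\theta'$, by one with constant $\tau\theta\theta'$. This gives the stated density.

(ii) Give each node of the scope one coordinate. Choose a spanning tree of $D$ in the bidirected edges. Each tree edge gets a hidden coordinate, which is an input to both its endpoints. Each node of the scope outside $D$ is an input to exactly one of its children in $D$.

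Expand the product of the factors of $D$ as a sum over subsets of $D$. A term integrates to zero if some tree edge has exactly one endpoint in the subset. Only $\emptyset$ and $D$ survive, and $\rho=\tau^{|D|-1}\prod\theta_z$.

In the sign case $\tau=1$, so the constants can be prescribed. ∎

### A.2 Proof for Theorem 4.3

**(b) implies (c).** List the early annotated nodes first, then the early unannotated nodes, then the late nodes in a topological order. For an early $N_j$, the relevant ancestral set is $W_0$.

*Early annotated $N_j$.* Here $U_{<j}$ is empty. Take the component of $N_j$ in the subgraph of $\mathsf G^a_{W_0}$ induced by the spurious nodes. By Lemma A.1 it is not adjacent to both $Y$ and $S$. If it is not adjacent to $Y$, then $S\cup T$ separates $N_j$ from $Y$, which gives (C). Otherwise $\{Y\}\cup T$ separates $N_j$ from $S$, which gives (L). In both cases, adding $N_{<j}$ to the separating set preserves the separation.

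*Early unannotated $N_j$.* By Criterion 4.1, the neighbours of $Y$ in $\mathsf G^a_{W_0}$ lie in $S\cup B\cup T$. The annotated ones are early and so precede $N_j$. Hence (C) holds.

*Late $N_j$.* The set $W=\{Y\}\cup S\cup T\cup N_{\le j}$ is ancestral, and $N_j$ has no child in it. So all neighbours of $N_j$ in $\mathsf G^a_W$ lie in the scope of its own district in $\mathsf G$. If this scope omits $Y$, then (C) holds. Otherwise Criterion 4.1 places the scope inside $\{Y\}\cup B\cup T$. Then $N_j$ is annotated and its neighbours lie in $\{Y\}\cup B_{<j}\cup T$, which gives (L).

**(c) implies (a).** By Theorem 5.1, $f^*=f_w$, and $f_w$ is determined by the law of $(X,B,Y)$.

**(a) implies (b).** Suppose a criterion fails. We use the sign case, with $Y\in\{-1,1\}$.

*Case 1: there is a relay.* Model I is the chain model of the relay, with $m\ge2$ and identity mixing. Its invariant predictor is
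$$f^*(1\mid X)=\tfrac12(1+\rho_1\cdots\rho_m z_m).$$
Model II is the chain model of the initial segment ending at $z_{m-1}$, with the same $\rho_1,\dots,\rho_{m-1}$. The invariant coordinate $z_m$ is now an independent sign with mean $\rho_m$. The mixing outputs $z_{m-1}z_m$ in place of $z_m$.

This mixing is a bijection, and it gives $(X,B,Y)$ the same law as in Model I. But in Model II the label is uniform and independent of $S$, so $f^*\equiv1/2$.

*Case 2: there is no relay, and a district $D$ violates Criterion 4.1.* A trimmed open walk from $Y$ to some $s\in S$ exists and has $m=1$. Model I is its chain model with identity mixing. It has one sign for each feature and density $1+\rho\,yz_s$.

Model II is the parity model of $D$, with density $1+\rho\,y\chi$. The product $\chi$ contains a coordinate $z$ of $S\cup U$. It also contains a spurious coordinate, which may be $z$ itself. The mixing replaces $z$ by $\chi$ and then, if necessary, exchanges that position with position $s$.

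This is a bijection that leaves the annotated coordinates alone, so $(X,B,Y)$ has the same law as in Model I. Integrating out the spurious coordinate in $\chi$ shows that $f^*\equiv1/2$ in Model II.

In both cases, the accuracy of $f^*$ in Model I tends to $1$ as the constants tend to $1$. ∎

### A.3 Proof for Theorem 4.4

Code the label as $\pm1$. Let $\eta=\mathbb E[Y\mid S,B,U]$ and $e=\mathbb E[Y\mid S]$, and let $p$ be the training density of the features. Call a scalar coordinate of $S\cup U$ *free*.

If some scope contains $Y$ and a node of $S\cup U$, put $g=\eta$. Otherwise $B\cup T$ separates $Y$ from $S\cup U$, so $\eta$ depends only on $B$ in every model. In that case $g$ will be a free coordinate, chosen in Step 2.

**Step 1: a nonzero Jacobian suffices.** Suppose that for two free coordinates $\alpha,\beta$ and an interior point $\xi$,
$$J=\partial_\alpha e\,\partial_\beta g-\partial_\beta e\,\partial_\alpha g\ne0\quad\text{at }\xi.$$
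Choose a third free coordinate, and let $\nabla$ be the gradient in these three. Take a smooth function $\psi$ of all the features, compactly supported in the open cube, with $\nabla\psi(\xi)=(0,0,1)$. Set
$$V=\frac{\nabla g\times\nabla\psi}{p}.$$
Then $\operatorname{div}(pV)=0$ and $V\cdot\nabla\eta=0$, while $V\cdot\nabla e=J/p\neq0$ at $\xi$.

The flow $\varphi_t$ of $V$ is a diffeomorphism that fixes $B$, preserves the law of the features, and preserves $\eta$. It therefore preserves the joint law of the features and the label. So $r$ and $r\circ\varphi_t$ give the same law of $(X,B,Y)$.

The two invariant predictors are $(1+e\circ r^{-1})/2$ and $(1+e\circ\varphi_t^{-1}\circ r^{-1})/2$. For small $t\ne0$ they differ on the image of a neighbourhood of $\xi$, which has positive probability.

**Step 2: some smooth model has $J\ne0$.** Take $d\ge3$ large enough to hold the coordinates used below, and fill the remaining positions with coordinates without inputs. Let $\xi$ be an interior point with no zero coordinate.

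Suppose first that no scope contains $Y$ and a node of $S\cup U$. Then Criterion 4.1 holds, so there is a relay. In its chain model, $e$ is a positive multiple of $z_m$. Take $\alpha=z_m$ and let $g=\beta$ be another free coordinate. Then $J\ne0$.

Otherwise, choose a walk and a district as follows. If there is a relay, take it, together with any district whose scope contains $Y$ and a node of $S\cup U$. If there is none, take a trimmed walk, which has $m=1$, together with a district violating Criterion 4.1.

Run the chain and parity constructions on coordinates that are disjoint apart from $Y$, with all $\theta_z<1/2$. The two factors containing $Y$ have the form $1+yt_1$ and $1+yt_2$. If both are mechanisms of $Y$, give $Y$ the density $1+y(t_1+t_2)$ and put $\kappa=0$. Otherwise keep both factors and put $\kappa=1$.

The hidden coordinates of the two constructions integrate separately. By Lemma A.2, the training density is proportional to
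$$\big(1+y(\rho_1z_1+\rho\chi)+\kappa\rho_1\rho\,z_1\chi\big)\prod_{i=2}^m(1+\rho_iz_{i-1}z_i).$$
Let $\Phi(a,a')=(a+a')/(1+\kappa aa')$. Both its partial derivatives are positive on $(-1,1)^2$. We obtain
$$\eta=\Phi(\rho_1z_1,\rho\chi),\qquad e=\Phi(c\rho_1z_m,\rho\bar\chi).$$
Here $c=\prod_{i=2}^m\tau\rho_i>0$. Also $\bar\chi=0$ if $\chi$ contains a spurious coordinate, and $\bar\chi=\chi$ otherwise.

Take $\alpha=z_m$, and let $\beta$ be a free coordinate in $\chi$. At $\xi$ we have $\partial_\alpha e\ne0$ and $\partial_\beta\eta\ne0$. If $m\ge2$, then $\partial_\alpha\eta=0$. If $m=1$, the district violates Criterion 4.1, so $\bar\chi=0$ and $\partial_\beta e=0$. In both cases $J\ne0$.

**Step 3: genericity.** Keep $\alpha,\beta,\xi$ fixed. The value $J(\xi)$ is continuous in the mechanisms, so $J(\xi)\ne0$ is an open condition.

Given any smooth model, mix each of its mechanisms with the corresponding one from Step 2, using proportions $1-t$ and $t$. The unnormalized training density is a polynomial in $t$. Hence $J(\xi)$ is a rational function of $t$, with no pole on $[0,1]$, that is nonzero at $t=1$. It has finitely many zeros, so it is nonzero for arbitrarily small $t>0$. The condition is therefore dense. ∎

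### A.4 Proof for Theorem 5.1

Let $p$ be the joint training density, and write $n=(n_1,\dots,n_k)$ for the values of the spurious features. Define the probability density
$$\tilde p(s,n,y)=p(s,y)\prod_{j\notin\mathcal L}p(n_j\mid s,n_{<j})\prod_{j\in\mathcal L}p(n_j\mid y,b_{<j}).$$
The chain rule gives $\mathrm{KL}(p\,\|\,\tilde p)=\Delta$. For $j\in\mathcal L$, Bayes' rule gives
$$p(n_j\mid y,b_{<j})\,\frac{\mathbb P(y\mid b_{<j})}{\mathbb P(y\mid b_{\le j})}=p(n_j\mid b_{<j}).$$
So $w\tilde p$ depends on $y$ only through $p(s,y)$, and its conditional law of $Y$ given $X$ is $f^*$. The corresponding conditional law under $wp$ is $f_w$.

For a turn order, $\Delta=0$, so $p=\tilde p$ and $f_w=f^*$. The uniqueness claim follows from $f_{w'}\propto(w'/w)f_w$.

In general, let $\phi(a,a')=a\log(a/a')-a+a'$. This function is nonnegative and homogeneous of degree one, so
$$\int\phi(wp,w\tilde p)=\int w\,\phi(p,\tilde p)\le\|w\|_\infty\Delta.$$
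The left side is the sum of $\mathbb E[w\,\mathrm{KL}(f_w\|f^*)]$ and the integral of $\phi$ applied to the two feature marginals. The latter is nonnegative, which proves the bound. ∎

### A.5 Proof for Proposition 5.2

The order $B_1,\dots,B_k$ with the even indices as label turns is a turn order. So (1) gives the stated exponents.

For uniqueness, fix a nonempty $C$ with largest element $j$. Let $S$ be a uniform sign and $Y$ a noisy copy of it. Let the $B_i$ with $i\neq j$ be independent uniform signs. Let $B_j$ be a noisy copy of $\prod_{i\in C\setminus\{j\}}B_i$ times its parent $S$ or $Y$.

Then $\mathbb P(\cdot\mid B_{C'})$ is uniform unless $C'\supset C$. For $C'\supset C$ it equals the non-uniform law $\mathbb P(\cdot\mid B_C)$. By the uniqueness in Theorem 5.1, correctness in this model determines $\sum_{C'\supset C}\gamma_{C'}$.

A model with a biased label independent of everything else determines this sum for $C=\emptyset$. Möbius inversion then determines every $\gamma_C$. ∎

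### A.6 Proof for Theorem 5.4

By Theorems 4.3 and 5.1, $h_y=h^*_y+v_y(B)$, where $v_y(b)=\log\big(w(b,0)/w(b,y)\big)$. Hence
$$\log m_\lambda(b,y)=v_y(b)+a(b),\qquad a(b)=\log\|e^{h^*_y}\|_{\lambda,b},$$
and $h_y^\lambda-h^*_y=c_y-a(B)$.

The logit $h_y^*$ is a bounded function of $S$. For finite $\lambda$, the definition of $\Lambda$ gives $a(b)-a(b')\le(\log\Lambda)/\lambda$. For $\lambda=\infty$, the conditional laws of $S$ have the same null sets, so $a$ is constant.

Since $\sigma(h^*_y)=\mathbb P(Y=y\mid S,Y\in\{0,y\})$, the logit $h_y^*$ also satisfies (2). As $\sigma$ is strictly increasing, $c_y-a(B)$ is neither almost surely positive nor almost surely negative. Its absolute value is therefore at most the oscillation of $a$. ∎

### A.7 Proof for Theorem 6.1

**(a)** There are at most $1/\pi$ cells $(b,y)$, each of probability at least $\pi$. So every empirical reference model has relative error $O_P(n^{-1/2})$. By overlap, at most $\log_2(1/\pi)$ annotated features are nonconstant, and constant features contribute a factor $1$ to (1). Thus the offset $v=h-h^*$ is estimated with error $O_P(n^{-1/2})$.

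**(b)** Empirical MOBIL replaces the expectations in $m_\lambda$ and in (2) by sample means. With the chosen $\lambda$, we have $e^{\lambda h^*}\in[n^{-1/8},n^{1/8}]$. With probability tending to one, each cell $(b,0)$ contains at least $\pi n/2$ samples. Chebyshev's inequality shows that the cell mean of $e^{\lambda h^*}$ has relative error $O_P(n^{-1/4})$. So does the cell mean of $e^{\lambda h}=e^{\lambda v(b)}e^{\lambda h^*}$.

As in A.6, $\hat h-h^*$ is then a function of $B$ whose oscillation is at most
$$\varepsilon_n=\frac{\log\Lambda_0}{\lambda}+O_P(n^{-1/4}).$$
Let $\hat c$ solve $\sum_i\sigma(h^*(X_i)+\hat c)=\sum_iY_i$. We have $\mathbb E[Y-\sigma(h^*)]=0$, and $\sigma'$ is bounded below on $[-M-1,M+1]$. Hence $\hat c=O_P(n^{-1/2})$.

Both $\hat h$ and $h^*+\hat c$ satisfy the empirical version of (2), so their difference cannot have a constant strict sign. This gives $\|\hat h-h^*\|_\infty\le\varepsilon_n+|\hat c|$.

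**(c)** Put $q=\Lambda_0^{-1/2}$, $R=\lceil4\log n/\log\Lambda_0\rceil$ and $\delta=M/R$. The input is $X=(Z,B)$, with $Z\in\{-R+1,\dots,R\}$ and $B\in\{0,1\}$. Define
$$p_1(z,b,y)\propto q^{|z-b|}e^{\delta z(y-1/2)}.$$
Let $p_2$ be $p_1$ conditioned on $|Z-B|\le R-1$. Under both laws the ERM logit is $h=\delta Z$.

*First model.* Under $p_1$, take $S=Z$. Then $Y\perp B\mid S$, so this is a model of $B\leftrightarrow S\to Y$, with $h^*=\delta Z$. Changing $b$ changes the unnormalized density by a factor in $[q,1/q]$. Hence $\Lambda\le q^{-2}=\Lambda_0$.

*Second model.* Under $p_2$, take $S=Z-B$. On $\{|s|\le R-1\}\times\{0,1\}^2$ the density is proportional to
$$q^{|s|}e^{\delta s(y-1/2)}\cdot e^{\delta b(y-1/2)}.$$
This is a model of $S\leftarrow Y\to B$, with $\Lambda=1$ and
$$h^*=\delta S+\log\frac{1+e^{\delta/2}}{1+e^{-\delta/2}}=\delta\big(Z-B+\tfrac12\big).$$

In both models $|h^*|\le M$. Each cell $(b,y)$ has probability tending to $1/4$, by dominated convergence as $\delta\to0$. So both models lie in $\mathcal M$ for large $n$.

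The conditioning removes only $(z,b)=(R,0)$ and $(-R+1,1)$. After summing over $y$, each has unnormalized mass at most $2q^R\cosh(M/2)$, while the total mass is at least $4$. Therefore
$$\mathrm{TV}(p_1,p_2)\le q^R\cosh(M/2)\le n^{-2}\cosh(M/2).$$
The training sample and the test input can thus be coupled to coincide in the two models with probability $1-o(1)$.

On that event the two targets differ by exactly $\delta/2$, so the estimate is at distance at least $\delta/4$ from one of them. The two probabilities of an error this large sum to at least $1-o(1)$. Finally, $\delta/4=(1+o(1))M\log\Lambda_0/(16\log n)$.

**(d)** Formula (1) depends only on an ordering of $B$ and a subset of label turns. It therefore gives finitely many candidate offsets, one of which equals $v$. Each is estimated with error $O_P(n^{-1/2})$ by empirical frequencies.

By (b), $h-\hat h$ is a consistent estimate of $v$. Select the empirical candidate nearest to it in supremum norm. In a fixed model, the candidates different from $v$ are at positive distance from $v$. So with probability tending to one, the selected candidate has population value $v$. Subtracting it from $h$ gives error $O_P(n^{-1/2})$. ∎
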